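\documentclass[a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,fullpage}
\usepackage[round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dd}{\mathrm{d}}

\title{Anytime Monte Carlo without Time Homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain interrupted at a real-time deadline is biased towards states that are slow to compute. The established remedy assumes that the law of the compute time never changes, and it can fail when that law is merely periodic. We give a remedy for independent processors whose compute times may each depend arbitrarily on the time and on the processor's own history. It is a second-price auction: each chain bids its randomly discounted step count, the lowest bidders are discarded, and the others report the state at which they would just have won. For every ergodic kernel, the reported states converge in total variation to independent draws from the target as the step counts grow. For a kernel with uniform mixing time $m$, mean compute time at most $\mu$ per step and deadline $t$, the rule obtains $K$ samples from $2K$ processors with joint error $O(Km\mu/t)$, knowing neither $m$ nor $\mu$. This worst-case rate is optimal among methods that report computed states, even for time-homogeneous compute times. In contrast, on one processor that is not told the kernel and runs each step to completion, the best bound valid for all $m$ and all history-dependent compute times has order $\sqrt{m\mu/t}$.
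\end{abstract}

\section{Introduction}

Distributed Monte Carlo methods alternate between local computation and collective communication. In sequential Monte Carlo (SMC), for example, every processor must finish its Markov chain Monte Carlo (MCMC) moves before resampling can begin. Giving the moves a deadline removes the wait for the slowest processor. It also makes the number of moves depend on the states visited, so that the state held at the deadline need not follow the target distribution, however late the deadline is.

\citet{MSL} identified this length bias and corrected it. They run $K+1$ chains in turn on one processor and discard the chain that is being updated at the deadline. Their argument rests on the stationary distribution of the computation in real time. It therefore requires that the law of the \emph{hold time}, the time taken by one transition, be the same throughout the run. They single this out as their strongest assumption, and leave open whether comparable results and methods exist without it.

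There are many ways for the assumption to fail: (a) other jobs start and finish; (b) caches and garbage collectors make the cost of a step depend on the states visited earlier; (c) a processor is throttled after a stretch of expensive work; (d) a numerical solver hangs on certain inputs. The computation then need not have any stationary distribution in real time. The number of completed steps is essentially an arbitrary stopping time, of unknown law.

The first contribution of this work is an anytime method for this setting. We run $K+r$ chains on processors that are independent given their external environment. At the deadline we discard the $r$ slowest, as measured by randomly discounted step counts, and read the other $K$ at an index set by the fastest of those discarded. For any ergodic kernel, the joint law of the output tends to that of $K$ independent draws from the target, provided that the $r$th smallest step count tends to infinity (Theorem~\ref{thm:ergodic}). No homogeneity or moment condition is placed on the hold times.

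The second contribution is to determine the worst-case bias. Suppose that the kernel has uniform mixing time $m$ and that steps take time at most $\mu$ on average. With $r=K$, the total variation error at deadline $t$ is at most $200Km\mu/t$ (Theorem~\ref{thm:uniform}). No method that reports computed states improves on this order, whatever the number of processors, and even if hold times are homogeneous (Proposition~\ref{prop:lower}). In this worst-case sense, dropping homogeneity costs only a constant. The second processor, however, matters. Consider a sampler on one processor that is not told the kernel and runs each step to completion. If hold times may depend on history, the best error bound that it can satisfy for all $m$ has order $\sqrt{m\mu/t}$, however many chains it interleaves (Theorem~\ref{thm:serial}).

The closest subsequent work is that of \citet{ASM}, who extend the multiple chain construction to parallel tempering. They suggest retuning the deadlines when hold times drift, but their theory retains homogeneity. For independent replications, \citet{GH90,GH91} use exchangeability to study and remove the bias of averages under a time budget, and \citet{JOA} apply their results to coupled Markov chains. Time-varying hold times destroy this exchangeability. Deadline bias has been studied recently in a renewal model by \citet{RF}, and in asynchronous likelihood-free inference by \citet{HGS}. The perfect sampler of \citet{Fill} may be interrupted without bias when time is counted in steps. We know of no earlier optimal bounds for sampling under time-varying hold times.

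Several ideas are borrowed. \citet{CRR} recommend choosing a burn-in from pilot chains, so that it is independent of the chain used for inference. Under a deadline, the difficulty is that this chain may not reach the chosen index. We resolve it with the pricing rule of \citet{Vickrey}, under which a winner's payment does not depend on its own bid. The same threshold argument underlies priority sampling \citep{DLT}. Dropping the slowest workers is familiar in distributed optimisation \citep{Chen}. Our lower bound for one processor is in the spirit of the abort attacks on coin flipping of \citet{CI}.

Section~\ref{sec:framework} gives the model, the method and the main results, with proofs in Appendix~\ref{sec:proofs}. Section~\ref{sec:methods} applies them to SMC. Section~\ref{sec:discussion} discusses limitations, and Section~\ref{sec:conclusion} concludes.

\section{Framework\label{sec:framework}}

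Let $\kappa$ be a Markov kernel on a standard Borel space $\mathbb{X}$, with invariant distribution $\pi$. Write $\|\nu-\nu'\|=\sup_{S}|\nu(S)-\nu'(S)|$ and
\[
d(x,j)=\|\kappa^{j}(x,\cdot)-\pi\|,
\]
which is nonincreasing in $j$. We call $\kappa$ \emph{ergodic} if $d(x,j)\to0$ for every $x$, as holds for every aperiodic positive Harris kernel \citep[Theorem 13.3.3]{MT}. We say that $\kappa$ has \emph{uniform mixing time} $m$, a positive integer, if
\begin{equation}
d(x,j)\leq2^{-\lfloor j/m\rfloor}\quad\text{for all }x\text{ and }j.\label{eq:mix}
\end{equation}
The usual mixing time, $\min\{j:\sup_{x}d(x,j)\leq1/4\}$, has this property. Reversibility is not assumed.

A \emph{run} consists of states $(X_{n})_{n\geq0}$, hold times $H_{n}\in(0,\infty]$, arrival times $A_{n}=\sum_{i<n}H_{i}$, and a filtration $(\mathcal{F}_{n})$ such that $X_{n}$ and $A_{n}$ are $\mathcal{F}_{n}$-measurable and
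\[
\Pr(X_{n+1}\in\cdot\mid\mathcal{F}_{n})=\kappa(X_{n},\cdot).
\]
For a deadline $t>0$, the step count is $N=\max\{n:A_{n}\leq t\}$, which we take to be finite. States that arrive after the deadline, or never, are used only in the analysis.

This definition asks only that the kernel be simulated correctly. The hold time $H_{n}$ may depend on the time $A_{n}$, on the entire past, and on the new state $X_{n+1}$. The model of \citet{MSL} is the case in which $(X_{n+1},H_{n})$ is drawn from a fixed kernel given $X_{n}$, with $H_{n}$ bounded below and of bounded conditional mean. We call that model \emph{homogeneous}.

Their multiple chain construction reports the $K$ most recently computed states, newest first. A mild departure from homogeneity is enough to defeat it.

\begin{prop}\label{prop:fail}
There are a kernel with $\kappa(x,\cdot)=\pi$ and hold times in $\{1,3\}$, depending only on the new state and periodically on the time, with the following property. For every $K$, the output of the multiple chain construction is at distance $1/4$ from $\pi^{\otimes K}$ at arbitrarily late deadlines.
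\end{prop}

\subsection{Establishing anytime behaviour by auction}

Fix integers $1\leq r\leq K$ and let $P=K+r$. Processor $p\in\{1,\ldots,P\}$ performs a run $(X_{n}^{p})$ with step count $N_{p}$. Our standing assumption is that \emph{the $P$ runs are independent}. Their initial distributions and hold time mechanisms may differ. A shared external environment, such as the load on a cluster, is allowed if the assumptions hold conditionally on it. The bounds below are then applied conditionally and averaged.

Fix $\delta\in(0,1/3]$ and put $\lambda=\log(1+P/r)$. The method is Algorithm~\ref{alg:auction}.

\begin{algorithm}[H]
\begin{enumerate}
\item On each processor $p$, simulate the chain until time $t$, storing $X_{0}^{p},\ldots,X_{N_{p}}^{p}$.
\item Independently, draw $\zeta_{p}$ with density proportional to $e^{-\lambda z}$ on $[0,1]$. Set $R_{p}=e^{\delta\zeta_{p}}$ for $p\leq K$ and $R_{p}=e^{\delta(\zeta_{p}+2)}$ for $p>K$. The bid of processor $p$ is $B_{p}=(N_{p}+1)/R_{p}$.
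\item Let $W$ be the set of the $K$ highest bidders, and let the price $Q$ be the highest losing bid.
\item Report $Y=\bigl(X_{\lfloor R_{p}Q\rfloor}^{p}\bigr)_{p\in W}$, in increasing order of $p$.
\end{enumerate}
\caption{Anytime sampling by auction.\label{alg:auction}}
\end{algorithm}

Bids are almost surely distinct. Let $N_{(r)}$ be the $r$th smallest step count. Since $1\leq R_{p}\leq e^{3\delta}\leq e$,
\begin{equation}
Q\geq e^{-3\delta}(N_{(r)}+1).\label{eq:price}
\end{equation}
Every reported index is at least $\lfloor Q\rfloor$, so $\delta$ controls how much progress is given up.

To see why the method works, let $Q_{p}$ be the $r$th smallest bid among the processors \emph{other than} $p$, and put $J_{p}=\lfloor R_{p}Q_{p}\rfloor$. Then
\begin{equation}
p\in W\iff B_{p}>Q_{p}\iff N_{p}\geq J_{p},\label{eq:win}
\end{equation}
and $Q_{p}=Q$ for a winner. Each chain is thus set an index $J_{p}$ that is independent of its own run, and it reports the state at that index if it gets there. Exactly $K$ chains always get there.

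Selecting the chains that reach their indices might seem to bring the bias back. But once the chain has mixed, $X_{J_{p}}^{p}$ is unbiased unconditionally, so its bias on the event of winning is the negative of its bias on the event of losing. A chain that loses by a wide margin would have forgotten the cause of its delay by step $J_{p}$. Only narrow losses remain, and the random discounts make these unlikely.

We measure the error by
\[
\Delta=\bigl\|\Law(W,Q,Y)-\Law(W,Q)\otimes\pi^{\otimes K}\bigr\|\geq\bigl\|\Law(Y)-\pi^{\otimes K}\bigr\|.
\]
A small $\Delta$ means also that the output is nearly independent of the price and of the identity of the winners. The next result makes the preceding argument precise.

\begin{prop}\label{prop:master}
Let $\xi_{p}=d(X_{N_{p}+1}^{p},J_{p}-N_{p}-1)$ if $p\notin W$, and $\xi_{p}=0$ otherwise. For every $q\geq0$,
\[
\Delta\leq\Pr(Q<q)+\sum_{p=1}^{P}\E\Bigl[\I\{Q_{p}\geq q\}\bigl(d(X_{0}^{p},J_{p})+\xi_{p}\bigr)\Bigr].
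\]
\end{prop}

\begin{thm}\label{thm:ergodic}
Let $D(k)$ be the larger of $\max_{p}\E\,d(X_{0}^{p},k)$ and $\int d(x,k)\,\pi(\dd x)$. For any independent runs and all integers $k\geq1$ and $n\geq6k$,
\[
\Delta\leq\Pr(N_{(r)}<n)+3P\,D(k)+\frac{6r\lambda k}{\delta n}.
\]
In particular, if $\kappa$ is ergodic and $N_{(r)}\to\infty$ in probability as $t\to\infty$, then $\Delta\to0$.
\end{thm}

The hold times enter only through the probability of making too few steps. Up to $r-1$ processors may hang for ever, even for reasons that depend on their states. Under uniform mixing, we obtain rates.

\begin{thm}\label{thm:uniform}
Suppose that the runs are independent and that $\kappa$ has uniform mixing time $m$.
\begin{enumerate}
\item[(a)] For arbitrary hold times,
\[
\Delta\leq17\,\E\min\Bigl\{1,\frac{r\lambda m}{\delta(N_{(r)}+1)}\Bigr\}.
\]
\item[(b)] If $\E A_{n}\leq n\mu$ for all $n$ on every processor, then
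\[
\Delta\leq\frac{30P\lambda}{\delta}\,\frac{m\mu}{t}.
\]
For $r=K$ and $\delta=1/3$, this gives $\Delta\leq200Km\mu/t$.
\item[(c)] If, for some $n>0$, all of the $N_{p}+1$ lie in $[n,e^{\delta/2}n]$ with probability at least $1-\rho$, then
\[
\Delta\leq2P\bigl(\rho+2^{-\lfloor\delta n/(2m)\rfloor}\bigr).
\]
\end{enumerate}
\end{thm}

The algorithm uses none of $m$, $\mu$, $n$ and $\rho$. By (c), its error is exponentially small when the step counts concentrate exponentially about a common value. This is the purpose of the extra discount on the last $r$ processors: when nothing unusual happens, they lose by a wide margin.

\subsection{Limits of anytime behaviour}

The rate in Theorem~\ref{thm:uniform}(b), with $r=K$, cannot be improved. The reason is simple: a slow transition can hide part of the target.

\begin{prop}\label{prop:lower}
For all $m$, $\mu$ and $t$, there are a kernel with uniform mixing time $m$, an initial state, and homogeneous hold times of conditional mean at most $\mu$, with the following property. Any method that reports $K$ states, each the initial state or one computed from it by transitions completed by time $t$, has
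\[
\|\Law(Y)-\pi^{\otimes K}\|\geq\tfrac{1}{4}\min\{1,Km\mu/t\}.
\]
This holds for any number of processors, and even if the kernel and the hold times are known.
\end{prop}

We next show that extra chains on one processor do not substitute for a second processor. A \emph{serial sampler} on $\mathbb{X}=[0,1)$ is given $t$, $\mu$ and an initial state, but not $\kappa$. It repeatedly selects a state already obtained, waits if it wishes, and requests a transition from that state. Each request must complete before the next is made. At time $t$, it reports one of the states obtained. Its decisions may use the states, the clock and private randomness. This covers multiple chains, restarts and branching.

Let $\beta(m)$ be the supremum of $\|\Law(Y)-\pi\|$ for such a sampler. The supremum is over kernels with uniform mixing time $m$, initial distributions, and hold times that are at least $\mu/2$ and have mean at most $\mu$ given the past. These hold times may depend on earlier requests and their results.

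\begin{thm}\label{thm:serial}
\leavevmode
\begin{enumerate}
\item[(a)] Running one chain and reporting a uniform choice from $X_{0},\ldots,X_{N}$ gives $\beta(m)\leq C\sqrt{m\mu/t}$ for all $m$, where $C$ is a universal constant.
\item[(b)] For every serial sampler and all positive integers $m$ and $M$ with $8m\leq M\leq t/\mu$,
\[
\beta(M)\leq\frac{1}{8}\quad\Longrightarrow\quad\beta(m)\geq\frac{\mu\sqrt{mM}}{250\,t}.
\]
\end{enumerate}
Consequently, if a serial sampler has $\beta(m)\leq\Psi(m\mu/t)$ for all $m$ and $t$, where $\Psi$ is nondecreasing and $\Psi(0+)=0$, then $\liminf_{u\downarrow0}\Psi(u)/\sqrt{u}>0$.
\end{thm}

The hypothesis in (b) says that the sampler puts its budget to use, in that it is roughly correct for kernels that need $M$ steps. Some such hypothesis is needed. If $m$ were known, one could stop after about $m\log_{2}(t/(m\mu))$ steps and come within a logarithmic factor of $m\mu/t$. Part (b) shows that, on one processor, being prepared for slow kernels damages the result for fast ones. With two independent processors, Algorithm~\ref{alg:auction} has error at most $200m\mu/t$ for every $m$ at once.

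\section{Methods\label{sec:methods}}

\subsection{Distributed SMC with auctioned moves}

Consider an SMC sampler \citep{DDJ} with stages $v=1,\ldots,V$. Regard the block of particles on one processor as the state of a single chain. At stage $v$, let $\pi_{v}$ be the product target for a block, $\kappa_{v}$ its move kernel, and $t_{v}$ the budget for moves. Algorithm~\ref{alg:smc} retains $K$ blocks between stages.

\begin{algorithm}[H]
\begin{enumerate}
\item Draw $K$ blocks of particles from the initial distribution.
\item For $v=1,\ldots,V$
\begin{enumerate}
\item Weight the particles in the $K$ blocks.
\item Resample enough particles to fill $P$ blocks, one for each processor.
\item Apply Algorithm~\ref{alg:auction} with kernel $\kappa_{v}$ and deadline $t_{v}$, and retain the $K$ reported blocks.
\end{enumerate}
\end{enumerate}
\caption{SMC with auctioned moves.\label{alg:smc}}
\end{algorithm}

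The auction requires one number from each processor and a broadcast of the price, at a point where the processors must communicate in any case.

\begin{cor}\label{cor:smc}
Suppose that, at each stage $v$ and conditionally on all that precedes its moves, the assumptions of Theorem~\ref{thm:uniform}(b) hold with constants $m_{v}$ and $\mu_{v}$. Then the joint law of the blocks retained at all stages is within
\[
\frac{30P\lambda}{\delta}\sum_{v=1}^{V}\frac{m_{v}\mu_{v}}{t_{v}}
\]
in total variation of the law of independent draws from their respective targets.
\end{cor}

Moves in SMC are often too short to mix. In that case, what matters is that they nearly preserve the target. The auction has such a property with no mixing assumption.

\begin{prop}\label{prop:nomix}
Suppose that the runs are independent and that each starts from $\pi$. For any $\pi$-invariant kernel, any hold times, any deadline and any measurable $f:\mathbb{X}\to[0,1]$,
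\[
\Bigl|\E\Bigl[\frac{1}{K}\sum_{k=1}^{K}f(Y_{k})\Bigr]-\pi(f)\Bigr|\leq\frac{r}{K}.
\]
\end{prop}

\subsection{Setting the budget and the parameters}

For a fixed total $\sum_{v}t_{v}$, the Cauchy--Schwarz inequality shows that the bound in Corollary~\ref{cor:smc} is least when $t_{v}\propto\sqrt{m_{v}\mu_{v}}$.

The number $r$ should exceed the number of processors that may be badly delayed. It need not be as large as $K$. If $r/P$ and $\delta$ are fixed small constants, Theorem~\ref{thm:uniform}(b) still has the optimal order $Km\mu/t$. A fraction $1-r/P$ of the chains is then retained, each at an index of at least $\lfloor e^{-3\delta}N_{(r)}\rfloor$.

\section{Discussion\label{sec:discussion}}

We have exchanged an assumption about time for one about hardware. Hold times may change arbitrarily during a run, but the states on one processor must not influence the speed of another. This is plausible for separate machines that do not communicate during the moves. It is less so for threads that compete for memory.

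The method has two costs. Paths must be stored until the price is known, although thinning the kernel reduces the storage. Also, all reported indices are tied to the $r$th smallest step count, so that the extra steps of a very fast processor go unused. Our results are theoretical, the constants have not been optimised, and we report no experiments.

Two questions remain. We have not shown that the factor $\lambda/\delta$ is necessary when few chains are discarded or little progress is given up. In addition, the proof of Theorem~\ref{thm:serial}(b) uses hold times that depend on history, and samplers that cannot abandon a step. If either feature is removed, the best rate on one processor lies between $m\mu/t$ and its square root, and we have not determined it.

\section{Conclusion\label{sec:conclusion}}

Anytime Monte Carlo does not require a stationary distribution in real time. On independent processors, it suffices that each chain be read at a suitably randomised index chosen by the others, and a second-price auction arranges this while always delivering the required number of samples. The method converges for every ergodic kernel once enough processors make progress. For uniformly mixing kernels and hold times of bounded mean, and with a fixed fraction of the chains discarded, it attains the optimal worst-case rate.

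\appendix

\section{Proofs\label{sec:proofs}}

Write $\bar{f}=f-\pi(f)$. If $f$ takes values in $[0,1]$, then $|\kappa^{j}\bar{f}(x)|\leq d(x,j)$. Let $Q^{+}$ denote the lowest winning bid, so that $Q_{p}=Q$ for a winner and $Q_{p}=Q^{+}$ for a loser. In either case $Q_{p}\geq Q$ and $J_{p}\geq\lfloor Q_{p}\rfloor$.

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $\pi$ be uniform on $\{0,1\}$. A step begun at a multiple of 4 takes time 1 if it produces state 1, and time 3 otherwise. A step begun at a time congruent to 1 modulo 4 takes time 3, and any other step takes time 1. Starting at time 0, exactly $2i$ steps are complete at time $4i$, whatever their results.

Take $t=4i+2$ with $2i\geq K$. With probability $1/2$, step $2i+1$ produces 1 and is complete, so that the output is a 1 followed by $K-1$ independent fair bits. Otherwise the output is $K$ independent fair bits. Its law is $\frac{1}{2}\delta_{1}\otimes\pi^{\otimes(K-1)}+\frac{1}{2}\pi^{\otimes K}$, which is at distance $1/4$ from $\pi^{\otimes K}$.
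\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:master}]
First consider one run, a fixed $j\geq0$ and $f:\mathbb{X}\to[0,1]$. The event $\{N+1=i\}=\{A_{i-1}\leq t<A_{i}\}$ lies in $\mathcal{F}_{i}$. By the Markov property,
\[
\E[\I\{N\geq j\}\bar{f}(X_{j})]=\E[\kappa^{j}\bar{f}(X_{0})]-\sum_{i=1}^{j}\E[\I\{N+1=i\}\kappa^{j-i}\bar{f}(X_{i})].
\]
Hence
\begin{equation}
\bigl|\E[\I\{N\geq j\}\bar{f}(X_{j})]\bigr|\leq\E\,d(X_{0},j)+\E[\I\{N<j\}\,d(X_{N+1},j-N-1)].\label{eq:one}
\end{equation}

Let $Z_{1},\ldots,Z_{P}$ be independent draws from $\pi$, independent of all else. Let $Y^{(p)}$ be the output obtained when each winner $p'\leq p$ reports $Z_{p'}$ in place of its state. Then $Y^{(0)}=Y$, and $(W,Q,Y^{(P)})$ has law $\Law(W,Q)\otimes\pi^{\otimes K}$. For a measurable $F$ with values in $[0,1]$, put $F_{p}=F(W,Q,Y^{(p)})$. We have
\[
|\E F_{0}-\E F_{P}|\leq\Pr(Q<q)+\sum_{p=1}^{P}\bigl|\E[\I\{Q\geq q\}(F_{p-1}-F_{p})]\bigr|.
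\]

Let $\mathcal{G}_{p}$ be generated by $R_{1},\ldots,R_{P}$, the runs other than $p$, and the $Z_{p'}$ with $p'\neq p$. Both $Q_{p}$ and $J_{p}$ are $\mathcal{G}_{p}$-measurable. The difference $F_{p-1}-F_{p}$ vanishes unless $p$ wins. If $p$ wins, then $Q=Q_{p}$, the other winners are the $K-1$ highest of the other bidders, and their reports are determined by $\mathcal{G}_{p}$. By \eqref{eq:win}, there is therefore a $\mathcal{G}_{p}$-measurable random function $f:\mathbb{X}\to[0,1]$ such that
\[
\I\{Q\geq q\}(F_{p-1}-F_{p})=\I\{Q_{p}\geq q\}\,\I\{N_{p}\geq J_{p}\}\bigl(f(X_{J_{p}}^{p})-f(Z_{p})\bigr).
\]
Run $p$, $Z_{p}$ and $\mathcal{G}_{p}$ are independent. Integrate out $Z_{p}$ and apply \eqref{eq:one} conditionally on $\mathcal{G}_{p}$. Summing over $p$ and taking the supremum over $F$ gives the result.
\end{proof}

The next lemma bounds the chance of a narrow loss.

\begin{lem}\label{lem:narrow}
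For any nonnegative sequence $(a_{s})_{s\geq0}$ and any $q\geq0$,
\[
\sum_{p=1}^{P}\E\bigl[\I\{Q_{p}\geq q,\ p\notin W\}\,a_{J_{p}-N_{p}-1}\bigr]\leq\frac{2r\lambda}{\delta}\,\E\Bigl[\frac{1}{\max(Q^{+},q)}\Bigr]\sum_{s\geq0}a_{s}.
\]
\end{lem}

\begin{proof}
As $e^{\lambda}-1=P/r$, the density of $\zeta_{p}$ at $z\in[0,1]$ is
\[
\frac{\lambda e^{-\lambda z}}{1-e^{-\lambda}}=\lambda\Bigl(\Pr(\zeta_{p}>z)+\frac{r}{P}\Bigr).
\]
Let $\mathcal{H}_{p}$ be generated by all the runs and the $R_{p'}$ with $p'\neq p$. It determines $N_{p}$, $Q_{p}$ and $U_{p}=\max(Q_{p},N_{p}+1)$. Given $\mathcal{H}_{p}$, the variable $R_{p}Q_{p}$ is supported within $[Q_{p},\infty)$, and on its support has density
\[
y\mapsto\frac{\lambda}{\delta y}\Bigl(\Pr(R_{p}Q_{p}>y\mid\mathcal{H}_{p})+\frac{r}{P}\Bigr).
\]
If $y\geq N_{p}+1$ lies in the support, then $y\geq U_{p}$, and the event $R_{p}Q_{p}>y$ implies that $p$ loses. So, for every integer $j\geq N_{p}+1$,
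\[
\Pr(J_{p}=j\mid\mathcal{H}_{p})\leq\frac{\lambda}{\delta U_{p}}\Bigl(\Pr(p\notin W\mid\mathcal{H}_{p})+\frac{r}{P}\Bigr).
\]
The $p$th term of the sum to be bounded is therefore at most
\[
\frac{\lambda}{\delta}\,\E\Bigl[\frac{\I\{Q_{p}\geq q\}}{U_{p}}\Bigl(\I\{p\notin W\}+\frac{r}{P}\Bigr)\Bigr]\sum_{s\geq0}a_{s}.
\]
Now $U_{p}\geq Q^{+}$, because a loser has $Q_{p}=Q^{+}$ and a winner has $N_{p}+1\geq B_{p}\geq Q^{+}$. Also $U_{p}\geq q$ when $Q_{p}\geq q$. Finally, $\sum_{p}(\I\{p\notin W\}+r/P)=2r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ergodic}]
Apply Proposition~\ref{prop:master} with $q=n/3\geq2k$. By \eqref{eq:price}, $\Pr(Q<q)\leq\Pr(N_{(r)}<n)$. On $\{Q_{p}\geq q\}$ we have $J_{p}\geq2k$, so the terms $d(X_{0}^{p},J_{p})$ contribute at most $PD(k)$ in total. By Lemma~\ref{lem:narrow} with $a_{s}=\I\{s<k\}$, losses with $J_{p}-N_{p}-1<k$ contribute at most $2r\lambda k/(\delta q)=6r\lambda k/(\delta n)$.

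For the remaining losses, condition on $\mathcal{G}_{p}$, so that $J_{p}=j\geq2k$ is fixed, and drop the label $p$. Convexity of the norm gives $d(X_{i},j-i)\leq\E[d(X_{j-k},k)\mid\mathcal{F}_{i}]$ for $i\leq j-k$. Summing over the events $\{N+1=i\}\in\mathcal{F}_{i}$,
\begin{align*}
\E[\I\{N+1\leq j-k\}\,d(X_{N+1},j-N-1)] & \leq\E\,d(X_{j-k},k)\\
 & \leq\int d(x,k)\,\pi(\dd x)+\E\,d(X_{0},j-k)\leq2D(k).
\end{align*}
This proves the bound. If $\kappa$ is ergodic, then $D(k)\to0$ by dominated convergence. Let $t$, then $n$, then $k$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Put $\gamma=r\lambda m/\delta$. Since $\lambda\geq\log3>1$ and $\delta\leq1/3$, we have $\gamma\geq3\lambda m$ and $\gamma\geq3rm$. On $\{Q_{p}\geq\gamma\}$,
\[
2^{-Q_{p}/(2m)}\leq2^{-3\lambda/2}\leq e^{-\lambda}\leq r/P,
\]
and so, by \eqref{eq:mix},
\[
d(X_{0}^{p},J_{p})\leq2\cdot2^{-Q_{p}/m}\leq\frac{2r}{P}\,2^{-\max(Q,\gamma)/(2m)}.
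\]
Apply Proposition~\ref{prop:master} with $q=\gamma$, and Lemma~\ref{lem:narrow} with $a_{s}=2^{-\lfloor s/m\rfloor}$, whose sum is $2m$. This yields
\begin{equation}
\Delta\leq\Pr(Q<\gamma)+2r\,\E\bigl[2^{-\max(Q,\gamma)/(2m)}\bigr]+4\gamma\,\E\Bigl[\frac{1}{\max(Q^{+},\gamma)}\Bigr].\label{eq:three}
\end{equation}

(a) Since $2\cdot2^{-u/2}\leq3/u$ for $u>0$, and $3rm\leq\gamma$, the three terms of \eqref{eq:three} are at most 1, 1 and 4 times $\E\min(1,\gamma/Q)$. The claim follows from \eqref{eq:price} and $6e<17$.

(b) By Markov's inequality, on each processor,
\begin{equation}
\Pr(N+1\leq y)=\Pr(A_{\lfloor y\rfloor}>t)\leq y\mu/t\quad\text{for all }y>0.\label{eq:markov}
\end{equation}
Thus $\Pr(B_{p}\leq y)\leq ey\mu/t$. Put $b=eP\mu/(rt)$. The event $Q\leq y$ requires $r$ bids to be at most $y$, and the event $Q^{+}\leq y$ requires $\binom{r+1}{2}$ pairs of such bids. Markov's inequality and independence give
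\[
\Pr(Q\leq y)\leq by,\qquad\Pr(Q^{+}\leq y)\leq(by)^{2}.
\]
Integrating these bounds,
\[
\E\bigl[2^{-Q/(2m)}\bigr]\leq\frac{2mb}{\log2}\leq3mb,\qquad\E\Bigl[\frac{1}{Q^{+}}\Bigr]\leq\int_{0}^{\infty}\min(1,b^{2}/z^{2})\,\dd z=2b.
\]
So \eqref{eq:three} is at most $b\gamma+6rmb+8b\gamma\leq11b\gamma$, and $11e<30$. For $r=K$ and $\delta=1/3$, we have $30P\lambda/\delta=180K\log3<200K$.

(c) On the stated event, $B_{p}\geq e^{-\delta}n$ for $p\leq K$ and $B_{p}\leq e^{-3\delta/2}n$ for $p>K$. The last $r$ processors therefore lose. Each of them has $R_{p}Q_{p}\geq e^{\delta}n$, whence
\[
J_{p}-N_{p}-1\geq\lfloor(e^{\delta}-e^{\delta/2})n\rfloor\geq\lfloor\delta n/2\rfloor.
\]
On the same event, every processor has $J_{p}\geq\lfloor n/e\rfloor\geq\lfloor\delta n/2\rfloor$. Apply Proposition~\ref{prop:master} with $q=0$, bounding each distance by \eqref{eq:mix} on the event and by 1 off it.
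\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\mathbb{X}=\{0,1\}$ and $\pi(\{1\})=a=\frac{1}{2}\min(1,m\mu/t)$. The kernel redraws the state from $\pi$ with probability $1/m$, and otherwise keeps it. Then $d(x,j)\leq(1-1/m)^{j}$, so \eqref{eq:mix} holds. Let the transition from 0 to 1 take time $t+\mu/2$, and all others take time $\mu/2$. The conditional mean is at most $\mu/2+ta/m\leq\mu$. From initial state 0, no processor obtains state 1 by time $t$. The error is therefore
\[
1-(1-a)^{K}\geq(1-e^{-1})\min(1,Ka)\geq\tfrac{1}{4}\min(1,Km\mu/t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:serial}(a)]
Fix $f:\mathbb{X}\to[0,1]$. Let $S_{k}=\sum_{j<k}\bar{f}(X_{j})$ and $g=\sum_{j\geq0}\kappa^{j}\bar{f}$, so that $|g|\leq2m$. Then $S_{k}+g(X_{k})-g(X_{0})$ is a martingale, whose increments over $m$ steps are bounded by $5m$. Apply the Burkholder--Davis--Gundy inequality to it along multiples of $m$. For $n\geq m$, this gives
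\[
\Bigl(\E\max_{k\leq n}|S_{k}|^{4}\Bigr)^{1/4}\leq C_{1}\sqrt{mn}
\]
with $C_{1}\geq1$ universal. For $n<m$, the same bound follows from $|S_{k}|\leq k$.

The error for $f$ is $|\E[S_{N+1}/(N+1)]|$. Split according to the interval $(2^{i-1},2^{i}]$ that contains $N+1$. H\"older's inequality and \eqref{eq:markov} bound the error by
\[
2C_{1}\sum_{i\geq0}\sqrt{m/2^{i}}\,\min(1,2^{i}\mu/t)^{3/4}.
\]
The terms decay geometrically on either side of $2^{i}=t/\mu$, so this is at most $C\sqrt{m\mu/t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:serial}(b) and its consequence]
Rescale time so that $\mu=2$, and hence $t\geq2M$. Every hold time below is either 1 or $t+1$. We call the latter a \emph{stall}. Let $\chi_{m}$ be the kernel on the signs $\{-1,+1\}$ that redraws a uniform sign with probability $1/m$, and otherwise keeps the sign.

\emph{Step 1: hiding the states.} Divide $[0,1)$ into $2w$ equal cells. Give sign $+1$ to a uniformly random half of them, and sign $-1$ to the rest. Lift $\chi_{m}$ to $[0,1)$ by updating the sign and then drawing a uniform point from the cells with the new sign. Draw the initial point in the same way from its sign. For each assignment of signs, the lifted kernel has the uniform target and satisfies \eqref{eq:mix}. The same applies to $\chi_{M}$, with $M$ in place of $m$.

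At most $t+1$ points are observed. Average over the assignment, and condition on the past and on the sign of the next point. With probability at least $1-(t+1)/w$, that point lies in a cell not yet seen, and by symmetry it is then uniform over such cells. As $w\to\infty$, the observed points can thus be coupled, with probability tending to one, to independent uniform points that are independent of the signs. This holds for any hold times that depend only on the signs and on which earlier states were selected.

Define a \emph{blind} sampler for the chain of signs by showing the original sampler independent uniform points in place of its states. By the coupling, its error in the reported sign is at most $\beta(m)$ for $\chi_{m}$, and at most $\beta(M)$ for $\chi_{M}$. We work with the blind sampler from now on.

Let $\omega$ denote all of its private randomness. In the absence of stalls, $\omega$ determines the number $I$ of requests and a tree on $\{0,\ldots,I\}$. Vertex 0 is the initial state, and vertex $i$ is the result of request $i$, whose parent is the state from which that request was made. Likewise, $\omega$ determines the vertex $v_{*}$ reported if there is no stall and, for $i<I$, the vertex $v_{i}\leq i$ reported if request $i+1$ stalls. Let $\sigma_{v}$ be the sign at vertex $v$. We couple runs with and without stalls by using the same $\omega$ and the same signs.

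\emph{Step 2: the reported vertex is deep.} Let $\ell$ be the depth of $v_{*}$. Use $\chi_{M}$, with $\sigma_{0}=+1$ and no stalls. The error is $\frac{1}{2}\E(1-1/M)^{\ell}$, so $\E(1-1/M)^{\ell}\leq1/4$. Since $(1-1/M)^{\ell}\geq3/4$ when $\ell\leq M/4$,
\begin{equation}
\Pr(\ell>M/4)\geq2/3.\label{eq:deep}
\end{equation}
As $\ell$ is a function of $\omega$, this holds whichever kernel is used.

\emph{Step 3: the effect of a stall.} Now use $\chi_{m}$, with $\sigma_{0}$ uniform, so that $\E\sigma_{v_{*}}=0$. Fix an integer $0\leq i\leq M/8$. Let $\mathcal{T}_{i}$ record whether $I>i$ and, if so, the tree on $\{0,\ldots,i\}$. On $\{I>i\}$, define
\[
G_{i}=\E[\sigma_{v_{i}}-\sigma_{v_{*}}\mid\mathcal{T}_{i},\sigma_{0},\ldots,\sigma_{i}],
\]
and otherwise put $G_{i}=0$.

Work on $\{I>i\}$. Let $z_{i}$ be the last vertex of $\{0,\ldots,i\}$ on the path from 0 to $v_{*}$. Let $\theta_{i}=(1-1/m)^{s}$, where $s$ is the distance from $z_{i}$ to $v_{*}$ and $0^{0}=1$. Then $\E[\sigma_{v_{*}}\mid\omega,\sigma_{0},\ldots,\sigma_{i}]=\theta_{i}\sigma_{z_{i}}$. Given $\mathcal{T}_{i}$, the signs $\sigma_{0},\ldots,\sigma_{i}$ are independent of $\omega$. Therefore
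\[
G_{i}=\sum_{v\leq i}c_{v}\sigma_{v},\qquad c_{v}=\E\bigl[\I\{v_{i}=v\}-\theta_{i}\I\{z_{i}=v\}\bigm|\mathcal{T}_{i}\bigr].
\]
The coefficients sum to $c=\E[1-\theta_{i}\mid\mathcal{T}_{i}]\geq0$. If $\ell>M/4$, then $I>i$ and $s\geq\ell-i\geq M/8\geq m$, so that $\theta_{i}\leq1/2$. By \eqref{eq:deep}, $\E[c\,\I\{I>i\}]\geq1/3$.

Cut each edge of the tree on $\{0,\ldots,i\}$ along which the sign was redrawn. Given $\mathcal{T}_{i}$, this leaves a random number $\Gamma$ of components, with mean $1+i/m\leq M/(4m)$. Given the components, their signs are independent and uniform. For independent uniform signs $\varepsilon_{k}$, Khintchine's inequality and the Cauchy--Schwarz inequality give
\[
\E\Bigl|\sum_{k=1}^{\Gamma}a_{k}\varepsilon_{k}\Bigr|\geq\Bigl(\frac{1}{3}\sum_{k=1}^{\Gamma}a_{k}^{2}\Bigr)^{1/2}\geq\frac{|\sum_{k}a_{k}|}{\sqrt{3\Gamma}}.
\]
Take $a_{k}$ to be the sum of $c_{v}$ over the $k$th component. By Jensen's inequality, $\E[\,|G_{i}|\mid\mathcal{T}_{i}]\geq2c\sqrt{m/(3M)}$. The law of $G_{i}$ is symmetric, so
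\begin{equation}
\E\max(G_{i},0)\geq\frac{1}{3}\sqrt{\frac{m}{3M}}\geq\frac{1}{6}\sqrt{\frac{m}{M}}.\label{eq:gain}
\end{equation}

\emph{Step 4: the hold times.} For $0\leq i\leq M/8$, if $G_{i}>0$, let request $i+1$ stall with probability $1/t$, using an independent coin. No other request stalls. This rule uses only the history of the computation, and the conditional mean hold time is at most $1+t\cdot(1/t)=2$. The reported sign has mean
\[
\E\sigma_{v_{*}}+\sum_{0\leq i\leq M/8}\E\Bigl[\frac{\max(G_{i},0)}{t}\prod_{k<i}\Bigl(1-\frac{\I\{G_{k}>0\}}{t}\Bigr)\Bigr],
\]
since, on $\{I>i\}$, the earlier $G_{k}$ are determined by $\mathcal{T}_{i}$ and $\sigma_{0},\ldots,\sigma_{i}$. Each product is at least $1-i/t\geq15/16$, and the sum has at least $M/8$ terms. The error is half of the mean sign, so \eqref{eq:gain} gives
\[
\beta(m)\geq\frac{1}{2}\cdot\frac{M}{8t}\cdot\frac{15}{16}\cdot\frac{1}{6}\sqrt{\frac{m}{M}}\geq\frac{2\sqrt{mM}}{250\,t}.
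\]

For the consequence, choose $u_{0}\in(0,1]$ with $\Psi(u_{0})\leq1/8$. Given $u\leq u_{0}/8$, take $m=1$, $M=\lceil u_{0}/u\rceil$ and $t=M\mu/u_{0}$. Then
\[
\Psi(u)\geq\Psi(u_{0}/M)\geq\beta(1)\geq\frac{u_{0}}{250\sqrt{M}}\geq\frac{\sqrt{u_{0}u/2}}{250}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smc}]
Theorem~\ref{thm:uniform}(b) holds for arbitrary initial states. So, given the past, the blocks reported at stage $v$ can be coupled with a draw from $\pi_{v}^{\otimes K}$ that is independent of the past, with failure probability at most $30P\lambda m_{v}\mu_{v}/(\delta t_{v})$. Take a union bound over $v$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nomix}]
Since $J_{p}$ is independent of run $p$, the state $X_{J_{p}}^{p}$ has law $\pi$. Hence
\[
\E\sum_{p\in W}\bar{f}(X_{J_{p}}^{p})=-\E\sum_{p\notin W}\bar{f}(X_{J_{p}}^{p}).
\]
The sum on the right has $r$ terms, each bounded by 1 in absolute value. Divide by $K$.
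\end{proof}

\end{document}
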